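# An Elementary Proof of the Spectral Guarantee for Low-Precision Random Fourier Features

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the main theorem of Zhang, May, Dao and Ré (2019), which says that low-precision random Fourier features spectrally approximate a regularized kernel matrix. The original proof relies on a matrix Bernstein inequality, and through it on Lieb's concavity theorem. Ours uses the spectral theorem, one-variable calculus, and the scalar inequalities of Jensen and Markov. The idea is that each feature contributes a rank-one matrix, whose effect on the trace exponential can be bounded by comparing matrix entries in a suitable basis. We recover the theorem over its whole range of parameters, with smaller constants.

## 1 INTRODUCTION

Random features make kernel methods cheaper by replacing an $n\times n$ kernel matrix $K$ with a sum $\tilde K$ of $m$ independent rank-one matrices. To fit more features in memory, Zhang et al. (2019) round each one to $b$ bits, obtaining *low-precision random Fourier features* (LP-RFFs). Their main result, Theorem 2, shows that $\tilde K+\lambda I$ is still close to $K+\lambda I$ in the semidefinite order. The prefactor in its failure probability is an effective dimension of $K$, which can be far smaller than $n$.

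Most of the work behind this theorem lies in a citation to the matrix Bernstein inequality with intrinsic dimension (Tropp, 2015, Theorem 7.7.1). That inequality rests on the concavity theorem of Lieb (1973) and the operator monotonicity of the logarithm. Martinez-Taboada and Ramdas (2026) have simplified the final step of its proof, but they too use Lieb's theorem.

We show that none of these tools is needed here, and neither is the general Golden–Thompson inequality. The usual argument first centers each summand, which destroys its rank. We keep the summands of rank one and bound the effect of each by an entrywise comparison. The inequality $1+x\le e^x$ then moves its mean into the exponent. The proof invokes no outside trace inequality or matrix concentration result.

Section 2 presents this one-step bound, and Section 3 states the guarantee for LP-RFFs. Section 4 compares our route with earlier ones and credits the ideas we borrow, and Section 5 concludes. The complete proof is in Appendices A and B.

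## 2 A TRACE INEQUALITY FOR RANK-ONE UPDATES

All matrices are real. We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\preceq$ for the semidefinite order. The following proposition replaces one random summand in a trace exponential by a deterministic one.

**Proposition 1.** *Let $H\in\mathbb R^{n\times n}$ be a fixed symmetric matrix, and let $v\in\mathbb R^n$ be a random vector with $\|v\|\le1$. For every $\theta\in\mathbb R$,*
$$
\mathbb E\operatorname{tr}\exp\big(H+\theta vv^T\big)\le\operatorname{tr}\exp\big(H+(e^\theta-1)\,\mathbb E[vv^T]\big).
$$

This inequality is a known consequence of Lieb's theorem (Tropp, 2012). Our contribution is the direct proof in Appendix A. It uses a basis in which $vv^T$ is diagonal and $H$ has no negative off-diagonal entries. The matrix exponential is not monotone in the semidefinite order, but on such matrices it is monotone entry by entry.

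## 3 LOW-PRECISION RANDOM FOURIER FEATURES

We first recall the construction of Zhang et al. (2019), and then state their theorem together with the sharper bound that our proof gives.

### 3.1 Method Details

Let $K$ be the matrix of a normalized shift-invariant kernel on points $x_1,\dots,x_n$. The feature matrix $Z\in\mathbb R^{n\times m}$ has entries $Z_{ji}=\sqrt{2/m}\cos(w_i^Tx_j+a_i)$. The pairs $(w_i,a_i)$ are drawn independently from a distribution for which $\mathbb E[ZZ^T]=K$.

Place $2^b$ equally spaced points in $[-\sqrt{2/m},\sqrt{2/m}]$, including both endpoints. Round every entry of $Z$ to one of its two neighboring points, without bias and with fresh randomness for each entry. Call the result $\tilde Z$, and set
$$
\tilde K:=\tilde Z\tilde Z^T,\qquad \delta_b^2:=\frac{2}{(2^b-1)^2}.
$$
As in the original proof, the columns of $\tilde Z$ are independent. Neither proof covers the circulant projections used in the experiments of Zhang et al.

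### 3.2 Theoretical Results

**Theorem 2** (Zhang et al., 2019). *Assume $\|K\|\ge\lambda\ge\delta_b^2$, and define*
$$
\tau:=\operatorname{tr}\big((K+\lambda I)^{-1}(K+\delta_b^2I)\big),\qquad
p(s):=\exp\left(\frac{-ms^2}{\frac{4n}{\lambda}(1+\frac23s)}\right).
$$
*For all $\Delta_1\ge0$ and $\Delta_2\ge\delta_b^2/\lambda$, the relation*
$$
(1-\Delta_1)(K+\lambda I)\preceq\tilde K+\lambda I\preceq(1+\Delta_2)(K+\lambda I)\tag{1}
$$
*holds with probability at least $1-8\tau\big(p(\Delta_1)+p(\Delta_2-\delta_b^2/\lambda)\big)$.*

In Appendix B we prove the stronger statement that (1) fails with probability at most
$$
2\max(1,\tau)\exp\left(\frac{-mt^2}{\frac{4n}{\lambda}(1+\frac13t)}\right),
\qquad t:=\min\big(\Delta_1,\ \Delta_2-\delta_b^2/\lambda\big).\tag{2}
$$
Solving for $m$ gives a feature count that implies both parts of Corollary 2.1 of Zhang et al.

**Corollary 2.1.** *Assume $\|K\|\ge\lambda\ge\delta_b^2$, and let $0<t\le3/2$ and $0<\rho<1$. If $m\ge\frac{6n/\lambda}{t^2}\log\frac{4\tau}{\rho}$, then with probability at least $1-\rho$, relation (1) holds for $\Delta_1=t$ and $\Delta_2=t+\delta_b^2/\lambda$.*

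## 4 RELATED WORK

**Spectral Bounds for Random Features.** Avron et al. (2017) analyzed full-precision features by conjugating with $(K+\lambda I)^{-1/2}$. Zhang et al. (2019) added the observation that rounding shifts the mean by a small diagonal matrix. We keep both steps and prove them again below. We do not need their computation of the matrix variance, their extension of matrix Bernstein to small deviations, or their union bound over the two tails.

**Matrix Concentration.** The trace exponential method is due to Ahlswede and Winter (2002). Oliveira (2010) and Tropp (2012) refined it by accumulating deterministic terms inside the exponential. Minsker (2017) removed the ambient dimension by using a nonnegative function that vanishes at zero. Our last step, Markov's inequality for a constant plus $\operatorname{tr}(\cosh(\theta W)-I)$, is that of Martinez-Taboada and Ramdas (2026, Theorem 4.1). Theirs is the simplest earlier route we know to the full theorem. It also yields the constants in (2), so we do not claim those as new.

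Table 1 compares the routes. The two earlier results listed there that avoid Lieb's theorem do not give the exponent or the prefactor of Theorem 2.

*Table 1: Failure probability from each route when $\Delta_1=\Delta_2-\delta_b^2/\lambda=t$, with $\mu=m\lambda/(2n)$.*

| Route | Main tool | Bound |
|---|---|---|
| Oliveira (2010) | Golden–Thompson, symmetrization | $4m^2\,e^{-\mu t^2/(16+8t)}$ |
| Mackey et al. (2014) | Exchangeable pairs | $2n\,e^{-\mu t^2/(3+2t)}$ |
| Zhang et al. (2019) | Lieb's theorem | $16\tau\,e^{-\mu t^2/(2+4t/3)}$ |
| Martinez-Taboada and Ramdas (2026) | Lieb's theorem | $2\max(1,\tau)\,e^{-\mu t^2/(2+2t/3)}$ |
| This paper | Entrywise comparison | $2\max(1,\tau)\,e^{-\mu t^2/(2+2t/3)}$ |

**Trace Inequalities.** Both halves of our proof of Proposition 1 have classical roots. For a unit vector, inequality (3) below is the rank-one case of the inequality of Golden (1965) and Thompson (1965). Such linearized forms are standard in online learning (Tsuda et al., 2005). Inequality (4) is the tangent-line inequality of Klein and Peierls for the trace exponential.

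The use of nonnegative off-diagonal entries comes from work on the Bessis–Moussa–Villani conjecture, now Stahl's theorem; see Katsnelson (2016) for the rank-one case. Tropp (2026) uses the full Stahl theorem to control derivatives of the trace exponential while exchanging summands. We have not seen (3) and (4) combined to replace Lieb's theorem in this way.

## 5 CONCLUSION

We proved the spectral guarantee for LP-RFFs from first principles by keeping each feature's contribution of rank one. The proof uses only that the columns of $\tilde Z$ are independent, that their squared norms are at most $2n/m$, and that $K\preceq\mathbb E\tilde K\preceq K+\delta_b^2I$. It therefore applies to any feature map and quantizer with these properties.

## A PROOF OF THE TRACE INEQUALITY

*Proof of Proposition 1.* We first show that every fixed $v$ with $\|v\|\le1$ satisfies
$$
\operatorname{tr}e^{H+\theta vv^T}\le\operatorname{tr}e^H+(e^\theta-1)\,v^Te^Hv.\tag{3}
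$$

We may assume $v\ne0$. Let $f_1=v/\|v\|$, and let $f_2,\dots,f_n$ be an orthonormal basis of $v^\perp$ that diagonalizes the quadratic form of $H$ restricted to $v^\perp$. Choose their signs so that $f_1^THf_j\ge0$ for $j\ge2$. In this basis $H$ has nonnegative off-diagonal entries, and $I-vv^T$ is diagonal with nonnegative entries.

On matrices with nonnegative off-diagonal entries, the exponential is entrywise nondecreasing. Indeed, $e^M=e^{-c}\sum_{k\ge0}(M+cI)^k/k!$, and for large $c$ all entries of $M+cI$ are nonnegative. Hence
$$
g(s):=v^Te^{H-s(I-vv^T)}v,
$$
which is $\|v\|^2$ times the $(1,1)$ entry of the exponential, is nonincreasing on $\mathbb R$.

Differentiating the power series and using cyclicity of the trace gives
$$
\frac{d}{ds}\operatorname{tr}e^{H+svv^T}=v^Te^{H+svv^T}v=e^sg(s).
$$
So $\operatorname{tr}e^{H+svv^T}-e^sg(0)$ has derivative $e^s(g(s)-g(0))$, and is therefore largest at $s=0$. Comparing $s=\theta$ with $s=0$ proves (3).

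Now let $v$ be random, and put $A:=(e^\theta-1)\mathbb E[vv^T]$. The right side of (3) has expectation $\operatorname{tr}\big(e^H(I+A)\big)$. If $u_1,\dots,u_n$ are orthonormal eigenvectors of $H$ with eigenvalues $h_1,\dots,h_n$, then
$$
\operatorname{tr}\big(e^H(I+A)\big)=\sum_je^{h_j}(1+u_j^TAu_j)\le\sum_je^{u_j^T(H+A)u_j}\le\sum_ju_j^Te^{H+A}u_j=\operatorname{tr}e^{H+A}.\tag{4}
$$
The first inequality is $1+x\le e^x$. The second is the scalar Jensen inequality, with weights given by the squared coordinates of $u_j$ in an orthonormal eigenbasis of $H+A$. ∎

## B PROOF OF THE GUARANTEE FOR LP-RFFs

We bound the mean of $\tilde K$, turn Proposition 1 into a tail bound, and combine the two.

**Lemma 3.** $K\preceq\mathbb E\tilde K\preceq K+\delta_b^2I$.

*Proof.* The grid has spacing $r=2\sqrt{2/m}/(2^b-1)$. Unbiased rounding of $z$ to its neighbors $\underline z$ and $\overline z$ has variance $(\overline z-z)(z-\underline z)\le r^2/4=\delta_b^2/m$. Given $Z$, the rounding errors are independent with mean zero. So $\mathbb E[\tilde K\mid Z]-ZZ^T$ is diagonal, and each diagonal entry is a sum of $m$ such variances. Averaging over $Z$ proves the claim. ∎

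**Lemma 4.** *Let $v_1,\dots,v_m\in\mathbb R^n$ be independent random vectors with $\|v_i\|\le1$. Put $\Sigma:=\sum_i\mathbb E[v_iv_i^T]$ and $W:=\sum_iv_iv_i^T-\Sigma$. Suppose $\Sigma\preceq\mu I$ and $\operatorname{tr}\Sigma\le\kappa\mu$, where $\mu>0$ and $\kappa\ge1$. Then for all $t\ge0$,*
$$
\mathbb P\big[\|W\|\ge\mu t\big]\le2\kappa\exp\left(\frac{-\mu t^2}{2(1+t/3)}\right).
$$

*Proof.* Apply Proposition 1 to $v_1,\dots,v_m$ in turn, each time conditioning on the other vectors and collecting all other terms of the exponent in $H$. Each step replaces one term $\theta v_iv_i^T$ by $(e^\theta-1)\mathbb E[v_iv_i^T]$. Hence
$$
\mathbb E\operatorname{tr}e^{\theta W}\le\operatorname{tr}e^{(e^\theta-1-\theta)\Sigma}\qquad\text{for all }\theta\in\mathbb R.\tag{5}
$$

Fix $\theta:=t/(1+t/3)\in[0,3)$ and $x:=\mu\theta t/2$, so that the claimed bound is $2\kappa e^{-x}$. Since $k!\ge2\cdot3^{k-2}$ for $k\ge2$,
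$$
e^{\pm\theta}-1\mp\theta\le\frac{\theta^2}{2(1-\theta/3)}=\frac{x}{\mu}.
$$
The eigenvalues $\sigma_j$ of $\Sigma/\mu$ lie in $[0,1]$ and sum to at most $\kappa$. By convexity, $e^{x\sigma_j}-1\le\sigma_j(e^x-1)$. Define $\Phi:=1+\operatorname{tr}\big(\cosh(\theta W)-I\big)$. Averaging (5) over $\theta$ and $-\theta$ gives
$$
\mathbb E\Phi\le1+\sum_j(e^{x\sigma_j}-1)\le1+\kappa(e^x-1)\le\kappa e^x.
$$

Because $\cosh-1$ is even and nonnegative, $\Phi\ge\cosh(\theta\|W\|)>0$. So $\|W\|\ge\mu t$ implies $\Phi\ge\frac12e^{2x}$. By Markov's inequality, this has probability at most $2\kappa e^{-x}$. ∎

*Proof of Theorem 2.* Let $q_1,\dots,q_m$ be the columns of $\tilde Z$. They are independent and satisfy $\|q_i\|^2\le2n/m$. Take $t$ as in (2), and set
$$
B:=(K+\lambda I)^{-1/2},\qquad\mu:=\frac{m\lambda}{2n},\qquad v_i:=\sqrt\mu\,Bq_i.
$$
Then $\|v_i\|\le1$, because $\|B\|^2\le1/\lambda$. By Lemma 3 and $\delta_b^2\le\lambda$,
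$$
\Sigma=\mu B\,\mathbb E[\tilde K]\,B\preceq\mu B(K+\delta_b^2I)B\preceq\mu I.
$$
The first of these inequalities also gives $\operatorname{tr}\Sigma\le\mu\tau$. So Lemma 4 applies to $W=\mu B(\tilde K-\mathbb E\tilde K)B$ with $\kappa=\max(1,\tau)$. Outside an event of probability at most (2), we have $\|W\|\le\mu t$, that is,
$$
-t(K+\lambda I)\preceq\tilde K-\mathbb E\tilde K\preceq t(K+\lambda I).
$$
Lemma 3 and $K\succeq0$ also give
$$
K+\lambda I\preceq\mathbb E\tilde K+\lambda I\preceq(1+\delta_b^2/\lambda)(K+\lambda I).
$$
Adding the last two displays yields (1), since $t\le\Delta_1$ and $t+\delta_b^2/\lambda\le\Delta_2$.

Finally, $\tau\ge\|K\|/(\|K\|+\lambda)\ge\frac12$, so $2\max(1,\tau)\le4\tau$. Thus (2) is at most $4\tau\,p(t)$. As $t$ equals either $\Delta_1$ or $\Delta_2-\delta_b^2/\lambda$, this is at most $8\tau\big(p(\Delta_1)+p(\Delta_2-\delta_b^2/\lambda)\big)$. ∎

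*Proof of Corollary 2.1.* For $t\le3/2$, the bound (2) is at most $4\tau\exp\big(-m\lambda t^2/(6n)\big)$. This is at most $\rho$ for the stated values of $m$. ∎
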